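# On Transfer Learning in Functional Linear Regression from Sources with Different Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies transfer learning in functional linear regression when each source slope differs from the target slope by a periodic function, and each source has its own period. We determine the minimax excess risk up to constants for every vector of periods. It is governed by the return probability of a random walk on the observation interval whose steps are the periods. The sources can debias one another exactly when the interval reaches a critical length. Above this length and for badly approximable period ratios, with $n_0$ target curves and $n$ curves per source, the contrast is learned at the effective sample size $\sqrt{n_0n}$ from two sources, $n/\log(en/n_0)$ from three, and $n$ from four or more. At the critical length we find new exponents, such as $n_0^{0.353\ldots}n^{0.646\ldots}$ for the Tribonacci periods. Two algorithms are given. One is rate-optimal for known periods, and the other handles unknown periods at an additive cost of $\log n/n_0$.

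## 1 Introduction

Curves are often expensive to collect, so a functional linear model may have to be fitted with help from related datasets. [Lin and Reimherr, 2022] call a source transferable when its slope is within $h$ of the target slope in the norm of a *Reproducing Kernel Hilbert Space* (RKHS). With $n_0$ target curves, a fixed number of sources of size $n$, and slopes with norm of order one, their excess risk is

$$n^{-\frac{2r}{2r+1}}+h^{\frac{2}{2r+1}}n_0^{-\frac{2r}{2r+1}},\tag{1}$$

where $r$ is a smoothness index. The second term is the price of learning the contrast from the target alone. For fixed $h$ it has the order of the target-only risk, however large the sources are.

That paper stresses that the kernel decides what is transferred. It offers periodic kernels as an example, and it suggests intersecting RKHSs to combine several kinds of relatedness. However, all of its sources share one kernel. Suppose instead that source $l$ differs from the target by a seasonal term with its own period $p_l$. *Can the sources then correct one another, and how many are needed?*

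Noiseless sources would reveal the target slope up to an element of the intersection of the periodic spaces, which often contains only the constants. With noise, the intersection does not determine the answer: problems with the same intersection can have polynomially different risks.

### 1.1 Contributions

1. We find the minimax excess risk for every vector $p$ of periods, every $h\le1$ and all $n\ge n_0$, with no logarithmic gap. The optimal estimator does not need the covariance operators.

2. We identify a critical length $T_c(p)$. On the unit interval, the order of (1) can be improved for fixed $h$ if and only if $T_c(p)\le1$.

3. We evaluate the rate for $L$ sources. Apart from a parametric term $1/n_0$, the sample size $n_0$ in (1) is replaced by the following $N$. The middle three rows are exact for badly approximable period ratios, and they hold up to logarithms for almost all ratios.

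| Periods | Effective sample size $N$ |
|---|---|
| $T_c>1$ | $n_0$ |
| $T_c<1$, $L=2$ | $\sqrt{n_0n}$ |
| $T_c<1$, $L=3$ | $n/\log(en/n_0)$ |
| $T_c<1$, $L\ge4$ | $n$ |
| $T_c=1$, self-similar periods of Theorem 5 | $n_0^{1-\gamma_L}n^{\gamma_L}$, with $\gamma_3\approx0.6465$, $\gamma_4\approx0.720$ |

4. We show that not knowing $p$ and $h$ costs at most an additive $\log n/n_0$.

Section 2 sets up the problem, Section 3 describes the algorithms, and Section 4 states the results. The proofs are in the Appendix.

### 1.2 Related Literature

The RKHS theory of functional prediction is due to [Cai and Yuan, 2012]. Transfer under a bound on the contrasts has been studied for sparse regression [Li et al., 2022], nonparametric regression [Cai and Pu, 2024], parametric models [Chakraborty and Maity, 2026] and functional regression [Lin and Reimherr, 2022; Yang and Zhou, 2026]. Such a bound allows all sources to share one bias, which only the target can then correct. [Xiang et al., 2026] show that one source and a target can beat both individual rates, through singular designs or a known link.

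The closest transfer result is [Li et al., 2026]. There each source loses the directions spanned by finitely many nuisance parameters, the sources compensate for one another, and a floor $1/n_0$ appears. The authors assume that the remaining source information controls every direction uniformly. Our nuisance spaces are infinite-dimensional, and the analogous assumption fails for every choice of periods because some frequencies are nearly resonant with all of them. Our rates measure this failure.

Diophantine approximation enters minimax theory in boxcar deconvolution [Johnstone and Raimondo, 2004] and its multichannel version [De Canditiis and Pensky, 2006; Pensky and Sapatinas, 2011]. The block sums in Theorem 4 are in that spirit. Those problems are diagonal in the Fourier basis of a circle. Ours is posed on an interval, whose boundary causes both the phase transition and the critical exponents.

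The noiseless question goes back to [Fine and Wilf, 1965]. The subtractive algorithm that defines $T_c$ is known from words with several periods [Castelli et al., 1999; Tijdeman and Zamboni, 2003] and from percolation [Kraaikamp and Meester, 1995]. Our critical examples are thin systems of isometries [Levitt, 1993; Dynnikov et al., 2020], and the scaling constants of the Tribonacci tree are known [Coulbois and Minervino, 2017]. Balancing volume against resistance is standard for random walks on trees [Barlow et al., 2005]. We borrow these structures and show that they determine a minimax risk.

## 2 Preliminaries and Notation

### 2.1 Functional Linear Regression

We observe independent samples from the models

$$Y_i^{(l)}=\int_0^1X_i^{(l)}(t)\beta^{(l)}(t)\,dt+\epsilon_i^{(l)},\qquad i=1,\dots,n_l,\quad l=0,\dots,L.$$

The target is $l=0$, and $n_1=\dots=n_L=n\ge n_0$. The errors are standard normal and independent of the predictors. The excess risk of $\hat\beta$ is $\mathcal E(\hat\beta)=\mathrm E_{X^{(0)}}\langle X^{(0)},\hat\beta-\beta^{(0)}\rangle^2$.

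### 2.2 Problem Setup and Transferability

Let $\mathcal H(K)=H^s[0,1]$ with its usual norm, for an integer $s\ge1$. Fix $\rho>0$ and periods $p\in[\rho,1-\rho]^L$. Write $\nabla_lf(t)=f(t+p_l)-f(t)$ for $t\in[0,1-p_l]$, and let

$$\mathcal H(K_l)=\{f\in\mathcal H(K):\nabla_lf=0\}.$$

With the inherited norm this is an RKHS with a periodic kernel. For the contrasts $\delta^{(l)}=\beta^{(0)}-\beta^{(l)}$, define

$$\mathcal V=\{u=(\beta^{(0)},\dots,\beta^{(L)})\in\mathcal H(K)^{L+1}:\delta^{(l)}\in\mathcal H(K_l)\text{ for all }l\ge1\},$$

$$\Theta(p,h)=\{u\in\mathcal V:\|\beta^{(0)}\|_K\le1,\ \max_l\|\delta^{(l)}\|_K\le h\},\qquad0<h\le1.$$

We study $\mathcal R(p,h)=\inf_{\hat\beta}\sup_{\Theta(p,h)}\mathrm E\,\mathcal E(\hat\beta)$.

### 2.3 Notation

Unmarked norms and inner products are those of $L^2$. Fix an integer $a\ge1$, put $r=a+s$, and let $J\beta(t)=\int_t^1\beta$. Let $b(\beta)$ be either identically zero or the vector $(\int_0^1t^j\beta)_{0\le j<a}$. Divide $[0,1)$ into $D$ equal *bins*, and let $P_D$ be the projection onto functions constant on each bin. Set

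$$\|\beta\|_*^2=\|J^a\beta\|^2+|b(\beta)|^2,\qquad\|\beta\|_D^2=\|P_DJ^a\beta\|^2+|b(\beta)|^2.$$

Let $\Gamma$ be the graph on $[0,1)$ with an edge $\{t,t+p_l\}$ whenever both points lie in $[0,1)$. Its Laplacian $\mathcal L$ has quadratic form $\mathcal Q(f)=\sum_l\|\nabla_lf\|^2$. Define

$$\mathcal I(f)=n_0\|f\|^2+n\mathcal Q(f),\qquad G=(n_0\mathbf I+n\mathcal L)^{-1},\qquad V(D)=\operatorname{tr}(P_DG),\qquad V(0)=0.$$

Consider a walk that crosses each edge at rate $n$ and is stopped at rate $n_0$. Then $Gf(t)=\sum_{t'}G(t,t')f(t')$, where $n_0G(t,t')$ is the probability that the walk from $t$ stops at $t'$. In particular, $G$ preserves positivity. With a uniform starting point,

$$V(D)=D\sum_{\text{bins }I}\langle1_I,G1_I\rangle=\frac D{n_0}\,P(\text{the walk stops in the bin where it started}).$$

Since $G1=1/n_0$ and $0\preceq\mathcal L\preceq4L\,\mathbf I$, for $D\ge1$ we have

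$$\max\Big\{\frac1{n_0},\ \frac D{n_0+4Ln},\ D\int_0^1G(t,t)\,dt\Big\}\le V(D)\le\frac D{n_0}.\tag{2}$$

## 3 Transfer Methodology

### 3.1 Period-Known Transfer Learning

Pooling forgets which source has which period, so we fit all slopes jointly, as in multi-task learning [Evgeniou and Pontil, 2004]. The fit is undersmoothed and then smoothed separately. Let $\mathrm{Sm}_{D,R}(\beta)$ minimize $\|\cdot-\beta\|_D$ over $\{\|\cdot\|_K\le R\}$, with ties broken by the smallest $K$-norm. Put $\mathrm{Sm}_{0,R}=0$.

> **Algorithm 1** Period-Known Transfer Learning (PKTL)
>
> **Input:** All datasets; $p$, $h$ and an integer $D\ge0$.
>
> **Joint Step:** Compute
> $$\hat u=\operatorname*{argmin}_{u\in\mathcal V}\sum_{l=0}^L\Big\{\sum_{i=1}^{n_l}\big(Y_i^{(l)}-\langle X_i^{(l)},\beta^{(l)}\rangle\big)^2+\|\beta^{(l)}\|_K^2\Big\},$$
> and set $\hat\delta=\hat\beta^{(0)}-\hat\beta^{(1)}$.
>
> **Anchor Step:** Let $\check\beta$ minimize the term $l=1$ alone over $\mathcal H(K)$.
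>
> **Return** $\hat\beta=\mathrm{Sm}_{D_1,2}(\check\beta)+\mathrm{Sm}_{D,h}(\hat\delta)$, where $D_1=\lceil n^{1/(2r+1)}\rceil$.

### 3.2 Period-Adaptive Transfer Learning

For unknown periods we build candidates and compare them on held-out target data, following the scheme of [Li et al., 2022; Lin and Reimherr, 2022].

> **Algorithm 2** Period-Adaptive Transfer Learning (PATL)
>
> **Step 1:** Using the sources and $\lfloor n_0/2\rfloor$ target observations, run Algorithm 1 for every $p'\in(n^{-3}\mathbb Z\cap(0,1))^L$, $h'\in\{1/n,2/n,\dots,1\}$ and $D\in\{0,\dots,n\}$.
>
> **Step 2:** Return the candidate $\hat\beta_{\rm ad}$ with the smallest squared error on the remaining target observations.

## 4 Theoretical Results

### 4.1 Minimax Excess Risk of PKTL

**Assumption 1.** *Each $X^{(l)}$ is a centered Gaussian element of $L^2[0,1]$, and $\kappa^{-1}\|\beta\|_*^2\le\mathrm E\langle X^{(l)},\beta\rangle^2\le\kappa\|\beta\|_*^2$ for all $\beta$.*

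Brownian motion satisfies this with $a=1$ and $b=0$. Matérn processes with $\nu=a-\frac12$ satisfy it with the second choice of $b$, because their RKHS is $H^a[0,1]$. The covariance operators may differ between domains and need not commute. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $a,s,\kappa,L,\rho$.

Define

$$\Phi(p,h)=n^{-\frac{2r}{2r+1}}+\min_{0\le D\le n}\big\{h^2(D+1)^{-2r}+V(D)\big\}.$$

**Theorem 1** (Upper Bound). *Under Assumption 1, Algorithm 1 with the minimizing $D$ satisfies $\sup_{\Theta(p,h)}\mathrm E\,\mathcal E(\hat\beta)\lesssim\Phi(p,h)$.*

**Theorem 2** (Lower Bound). *Under Assumption 1, $\mathcal R(p,h)\gtrsim\Phi(p,h)$, even if the covariance operators are known.*

Thus $\mathcal R\asymp\Phi$, with no arithmetic condition on the periods. The variance $D/n_0$ of the usual debiasing step is multiplied by the return probability of the walk. Assumption 1 remains in force below.

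### 4.2 Effective Sample Size

In this subsection $p_1\le\dots\le p_L$, and constants may depend on $p$. We say that the *effective sample size* is $N\in[n_0,n]$ if $V(D)\asymp1/n_0+D/N$ for all $D\ge1$. In that case,

$$\mathcal R(p,h)\asymp\Psi(N):=n^{-\frac{2r}{2r+1}}+\min\Big\{h^2,\ \frac1{n_0}+h^{\frac2{2r+1}}N^{-\frac{2r}{2r+1}}\Big\}.$$

For $h^2\ge1/n_0$, the rate $\Psi(n_0)$ is (1).

Starting from the set $\mathcal P_0=\{p_1,\dots,p_L\}$, put

$$m_k=\min\mathcal P_k,\qquad\mathcal P_{k+1}=\{m_k\}\cup\{q-m_k:q\in\mathcal P_k,\ q>m_k\},$$

$$T_c(p)=\sup_{k\ge0}\,(m_0+\dots+m_{k-1}+2m_k).$$

Commensurate periods give $T_c=\infty$. Two incommensurate periods give the Fine–Wilf length $p_1+p_2$.

**Theorem 3** (Phase Transition).

1. *If $T_c(p)>1$, the effective sample size is $n_0$.*
2. *If $T_c(p)\le1$, then $\bigcap_l\mathcal H(K_l)$ consists of the constants, and $\mathcal R(p,h)=o(n_0^{-2r/(2r+1)})$ as $n_0\to\infty$ and $n/n_0\to\infty$.*

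To quantify the gain, let $L\ge2$, $d=L-1$ and $\alpha=(p_2/p_1,\dots,p_L/p_1)$. Write $|x|_{\mathbb T}$ for the distance from $x\in\mathbb R^d$ to $\mathbb Z^d$. The vector $\alpha$ is *badly approximable* if $\inf_{k\ge1}k^{1/d}|k\alpha|_{\mathbb T}>0$. Set

$$w(x)=\frac1{n_0+n|x|_{\mathbb T}^2},\qquad W(D)=\sum_{k=0}^{D-1}w(k\alpha),\qquad N_L=\begin{cases}\sqrt{n_0n},&L=2,\\ n/\log(en/n_0),&L=3,\\ n,&L\ge4.\end{cases}$$

**Theorem 4** (Number of Sources).

1. *For every $p$, $\mathcal R(p,h)\gtrsim\Psi(N_L)$.*
2. *If $T_c(p)<1$ or $p_1+p_L\le1$, then $V(D)\asymp W(D)$. Under the second condition the constants depend only on $L$ and $\rho$.*
3. *Under either condition, the effective sample size is $N_L$ when $\alpha$ is badly approximable. For almost every such $p$, $\mathcal R(p,h)\lesssim\Psi(N_L)\log^3(en)$.*

If $1,\alpha_1,\dots,\alpha_d$ is a basis of a real number field, then $\alpha$ is badly approximable [Schmidt, 1980, Ch. II]. An example is $p_l=2^{(l-1)/L}/4$. Four such sources attain the pooled rate, up to the cost of estimating one constant. No three periods do so for all sample sizes.

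The reason is that $n_0/N_L$ has the order of the return probability of the stopped walk on $\mathbb Z^{L-1}$, which is transient exactly when $L\ge4$ [Pólya, 1921]. By the uniformity in part 2, sufficiently close rational periods behave in the same way at any given sample size.

Since $T_c$ is homogeneous of degree one, the critical set $\{T_c=1\}$ has measure zero. It carries rates not seen above.

**Theorem 5** (Critical Exponents). *Let $L\ge3$. Define $\tau\in(0,1)$ and $\eta>1$ by*

$$\tau+\tau^2+\dots+\tau^L=1,\qquad\eta^{L+1}=2\eta+1.$$

*The periods $p_l=1-\tau^l$ have $T_c(p)=1$, and their effective sample size is*

$$n_0^{1-\gamma_L}n^{\gamma_L},\qquad\gamma_L=\frac{\log(1/\tau)}{\log(\eta/\tau)}<1.$$

So arbitrarily many sources can identify the target up to a constant and still miss the pooled rate by a power.

For an illustration, take $L=3$, $r=2$, $h=1$ and $n\asymp n_0^{5/4}$, and multiply the periods of Theorem 5 by a fixed $\lambda$ near 1. The risk has order $n_0^{-0.8}$ if $\lambda>1$, order $n_0^{-0.929\ldots}$ if $\lambda=1$, and order $(\log n_0)^{0.8}/n_0$ if $\lambda<1$.

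### 4.3 Excess Risk of PATL

**Theorem 6** (PATL). *For $n_0\ge2$, all $p\in[\rho,1-\rho]^L$ and all $h\in(0,1]$,*

$$\sup_{\Theta(p,h)}\mathrm E\,\mathcal E(\hat\beta_{\rm ad})\lesssim\mathcal R(p,h)+\frac{\log n}{n_0}.$$

## 5 Conclusion and Future Work

Sources with different periodic kernels can debias one another. The minimax gain is given by a return probability, which depends on the interval length, the number of periods and their arithmetic.

Several questions remain. Theorems 1 and 2 cover the whole critical set, but we have evaluated the exponent only at special points of it. We do not know whether the logarithm in Theorem 6 is necessary. The grid in Algorithm 2 was chosen for the proof, and a practical search over periods would need numerical study.

## A Appendix: Theorems' Proofs

The lemmas are collected in Section A.7. We repeatedly use the variational formulas

$$\langle\varphi,G\varphi\rangle=\sup_f\frac{\langle\varphi,f\rangle^2}{\mathcal I(f)},\qquad G(t,t)=\sup_\psi\frac{\psi(t)^2}{n_0\sum_v\psi(v)^2+n\sum_{\{v,v'\}}(\psi(v)-\psi(v'))^2}.\tag{3}$$

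Here $\psi$ ranges over finitely supported functions on $\Gamma$, and $\{v,v'\}$ ranges over the edges.

### A.1 Proof of Theorem 1

Suppose $\|\beta\|_K\le R$. Then $\|\mathrm{Sm}_{D,R}(\tilde\beta)-\beta\|_D\le2\|\tilde\beta-\beta\|_D$ for any $\tilde\beta$, so Lemma 1 gives

$$\|\mathrm{Sm}_{D,R}(\tilde\beta)-\beta\|_*\lesssim\min\{R,\ \|\tilde\beta-\beta\|_D+RD^{-r}\}.\tag{4}$$

**Joint step.** For $D=0$ the squared error in the contrast is $O(h^2)$, so let $D\ge1$. Index all observations by $i$, and let $x_i(u)$ be the conditional mean of observation $i$ under $u$. On $\mathcal V$ define

$$\|u\|_K^2=\sum_l\|\beta^{(l)}\|_K^2,\qquad\hat H(u)=\sum_ix_i(u)^2+\|u\|_K^2,\qquad H(u)=\sum_ln_l\|\beta^{(l)}\|_*^2+\|u\|_K^2.$$

On the event $\Omega=\bigcap_l\Omega_l$ of Lemma 2, $\hat H\gtrsim H$.

Let $\lambda$ be a bounded linear functional on $\mathcal V$, with representer $v$ in the inner product of $\hat H$. For the true parameter $u$, the normal equations give $\lambda(\hat u-u)=\sum_i\epsilon_ix_i(v)-\langle u,v\rangle_K$. Since $\|u\|_K^2\le1+4L$, on $\Omega$ we have

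$$\mathrm E_\epsilon\,\lambda(\hat u-u)^2\lesssim\hat H(v)=\sup_{u'}\frac{\lambda(u')^2}{\hat H(u')}\lesssim\sup_{u'}\frac{\lambda(u')^2}{H(u')}=:\|\lambda\|_H^2.\tag{5}$$

Write $\|\delta^{(1)}\|_D^2=\sum_j\lambda_j(u)^2$. The $\lambda_j$ are the functionals $\sqrt D\langle1_I,J^a\delta^{(1)}\rangle$ and the coordinates of $b(\delta^{(1)})$. To bound $\sum_j\|\lambda_j\|_H^2$, split $\mathcal V$ into

$$\mathcal V_0=\{u\in\mathcal V:b(\delta^{(1)})=0,\ \nabla_lJ^a\delta^{(l)}=0\text{ for all }l\}$$

and its $H$-orthogonal complement.

Each $\nabla_lJ^a\delta^{(l)}$ has vanishing $a$-th derivative, so it is a polynomial of degree less than $a$. The complement therefore has dimension at most $a(L+1)$. Since $\|\delta^{(1)}\|_D^2\lesssim H(u)/n_0$, it contributes $O(1/n_0)$.

For $u\in\mathcal V_0$, the function $f=J^a\delta^{(1)}$ satisfies $\nabla_lf=\nabla_lJ^a(\beta^{(l)}-\beta^{(1)})$. Hence $\mathcal I(f)\lesssim H(u)$. By (3), $\mathcal V_0$ contributes $O(D\sum_I\langle1_I,G1_I\rangle)=O(V(D))$.

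Finally, $P(\Omega^c)\lesssim1/n_0\le V(D)$. Thus (4) and (5) give

$$\mathrm E\|\mathrm{Sm}_{D,h}(\hat\delta)-\delta^{(1)}\|_*^2\lesssim V(D)+h^2D^{-2r}.$$

**Anchor step.** Apply (5) to source 1 alone, on $\Omega_1$. Each of the at most $D_1+a$ functionals in $\|\cdot\|_{D_1}$ has squared norm at most $1/n$. By (4),

$$\mathrm E\|\mathrm{Sm}_{D_1,2}(\check\beta)-\beta^{(1)}\|_*^2\lesssim D_1/n+D_1^{-2r}\lesssim n^{-2r/(2r+1)}.$$

Adding the two bounds and using Assumption 1 proves the theorem. □

### A.2 Proof of Theorem 2

**Two elementary families.** Fix $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$. For $x\in\mathbb R^{D_1}$ let $f=\sqrt{D_1/n}\sum_ix_i\psi(D_1\cdot-i+1)$, and take every slope equal to $(-1)^af^{(a)}$. Lemma 3 applies with $A\lesssim1$ and $B=D_1/n$. It gives $\mathcal R\gtrsim n^{-2r/(2r+1)}$.

Next let $\beta^{(0)}$ be the constant $x/\sqrt{n_0}$, $x\in\mathbb R$, and let the source slopes vanish. Lemma 3 gives $\mathcal R\gtrsim\min\{h^2,1/n_0\}$.

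**Reduction.** It suffices to prove, for every $D\ge1$, that

$$\mathcal R\gtrsim\min\{h^2D^{-2r},V(D)\}.\tag{6}$$

Indeed, let $D^*$ be the least $D\ge1$ with $V(D)\ge h^2D^{-2r}$. By (2), $D^*\le n$. Applying (6) at $D^*$, and at $D^*-1$ if that is positive, gives $\mathcal R\gtrsim h^2(D^*)^{-2r}+V(D^*-1)$.

**Smoothing with a finite-rank boundary defect.** Let $S=(1-D^{-2}\partial^2)^{-r}$ on $L^2(\mathbb R)$. It is a contraction, and it commutes with translations. Its kernel is $\varphi_t(v)=D\varphi(D(t-v))$, where $\varphi$ is the $r$-fold convolution of $e^{-|t|}/2$. Since $r\ge2$, the function $\varphi$ is positive and $C^r$, with $|\varphi^{(j)}(t)|\lesssim e^{-|t|/2}$ for $j\le r$.

For $x\in L^2[0,1]$, extend $g=G^{1/2}x$ by zero and put $Fx=(Sg)|_{[0,1]}$. Then $\mathcal I(g)=\|x\|^2$ and $\|Fx\|^2\le\|x\|^2/n_0$. For any orthonormal basis $(x_i)$,

$$\sum_i\|(Fx_i)^{(j)}\|^2=\int_0^1\langle\partial_t^j\varphi_t,G\,\partial_t^j\varphi_t\rangle\,dt.$$

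If $t$ lies in the bin $I_k$, then on $[0,1)$ we have $\varphi_t\gtrsim D1_{I_k}$ and $|\partial_t^j\varphi_t|\lesssim D^{j+1}\sum_{k'}e^{-|k-k'|/2}1_{I_{k'}}$. Positivity of $G$ and the Cauchy–Schwarz inequality yield

$$\sum_i\|Fx_i\|^2\ge c_1V(D),\qquad\sum_i\|Fx_i\|_{H^r}^2\lesssim D^{2r}V(D).\tag{7}$$

On $\mathbb R$ write $g(\cdot+p_l)-g=y_l+z_l$, where $y_l$ is the part supported on $[0,1-p_l]$. On that interval, $\nabla_lFx=Sy_l+Sz_l$. There $Sz_l$ solves the equation $(1-D^{-2}\partial^2)^rz=0$, whose solution space has dimension $2r$. So $2rL$ linear conditions on $x$ make all these terms vanish. Under these conditions,

$$\mathcal I(Fx)\le\mathcal I(g)=\|x\|^2.$$

**The least favorable family.** Put $f=Fx$ and take $\Pi_l$ from Lemma 5. Require also that $f$ and every $f-\Pi_lf$ have vanishing derivatives of orders $0,\dots,a-1$ at both endpoints. Together, the conditions define a closed subspace $\mathcal X$ of codimension at most $c_0=2rL+2a(L+1)$. For $x\in\mathcal X$ set

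$$\beta^{(0)}=(-1)^af^{(a)},\qquad\beta^{(l)}=(-1)^a(f-\Pi_lf)^{(a)}.$$

The contrast $(-1)^a(\Pi_lf)^{(a)}$ is $p_l$-periodic and has norm $O(\|f\|_{H^r})$. Integration by parts gives $\|\beta^{(0)}\|_*=\|f\|$ and $\|\beta^{(l)}\|_*=\|f-\Pi_lf\|$. By Lemma 5,

$$\sum_ln_l\|\beta^{(l)}\|_*^2\lesssim\mathcal I(f)\le\|x\|^2.$$

By (7), Lemma 3 applies with $A\lesssim h^{-2}D^{2r}V(D)$ and $B\ge c_1V(D)-c_0/n_0$. This proves (6) when $c_1V(D)\ge2c_0/n_0$. Otherwise (6) follows from the second elementary family. □

### A.3 Proof of Theorem 3

We use the notation of Lemma 6. Note that $T_c\le1$ means $2m_k\le T_k$ for every $k$.

**Part 1.** Let $k$ be the first index with $2m_k>T_k$. Then $m_k\le T_k$, and the points of $U=(T_k-m_k,m_k)$ are isolated in $\Gamma_k$. By Lemma 6, the component of any $t\in\pi_k^{-1}(U)$ lies in one fibre of $\pi_k$, so it has at most $2^k$ points. Using its indicator in (3) gives $G(t,t)\ge2^{-k}/n_0$. The set $\pi_k^{-1}(U)$ has positive measure, so (2) gives $V(D)\asymp D/n_0$.

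**Part 2.** Here $\sum_km_k\le1$, so $m_k\to0$. By Lemma 6, every $t$ is connected to some $\bar t\in[0,m_k)$ and also to $\bar t+m_k$. Hence a continuous function with all the periods is constant, and every component of $\Gamma$ is infinite.

Fix $M$. For each $t$ choose, measurably, $M$ distinct points $t+q_i(t)$ within graph distance $M$ of $t$. The shifts $q_i(t)$ belong to a finite set. For large $D$, the translates of a bin $I$ by the elements of this set are disjoint.

Define $\omega$ by $\langle\omega,f\rangle=M^{-1}\sum_i\int_If(t+q_i(t))\,dt$. Disjointness gives $\|\omega\|^2=|I|/M$, and Lemma 4 gives $\langle1_I-\omega,f\rangle^2\le C_M|I|\mathcal Q(f)$. By (3),

$$V(D)\le D\Big(\frac1{Mn_0}+\frac{C_M}n\Big)\quad\text{for all large }D.$$

Taking $D\asymp(Mn_0)^{1/(2r+1)}$ shows that $\limsup n_0^{2r/(2r+1)}\mathcal R\lesssim M^{-2r/(2r+1)}$. Now let $M\to\infty$. □

### A.4 Proof of Theorem 4

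Given $x\in\mathbb R^d$, let $k_0$ minimize $|x+k\alpha|_{\mathbb T}$ over $0\le k<D$. Then $|(k-k_0)\alpha|_{\mathbb T}\le2|x+k\alpha|_{\mathbb T}$. Since $w$ is even,

$$\sum_{k=0}^{D-1}w(x+k\alpha)\le8W(D).\tag{8}$$

Polar coordinates give $\int_{[0,1]^d}w\asymp1/N_L$. Integrating (8) and using $w(0)=1/n_0$, we get $W(D)\gtrsim1/n_0+D/N_L$.

**Part 1.** Let $e_k(t)=e^{2\pi ikt/p_1}$, and work over $\mathbb C$. Parseval's identity on $\lceil1/p_1\rceil$ periods gives

$$\mathcal I\Big(\sum_kc_k\sqrt{w(k\alpha)}\,e_k\Big)\lesssim\sum_k|c_k|^2.$$

Therefore $V(D)=\|P_DG^{1/2}\|_{HS}^2\gtrsim\sum_kw(k\alpha)\|P_De_k\|^2$. For $0\le k\le p_1D/2$ we have $\|P_De_k\|\ge2/\pi$. Thus $V(D)\gtrsim W(\lceil p_1D/2\rceil)\gtrsim W(D)$, where the last step uses (8). Theorem 2 gives the claim.

**Part 2.** We first show that the maps

$$t\mapsto t\bmod p_1\ \text{ on }[0,1),\qquad t\mapsto(t+p_l)\bmod p_1\ \text{ on }[0,p_1)\tag{9}$$

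move points a bounded distance in $\Gamma$. If $p_1+p_L\le1$, the obvious paths have length at most $1+1/\rho$.

Suppose instead that $T_c<1$. We have $T_{k+1}-(q-m_k)=T_k-q$ and $T_{k+1}-m_k\ge1-T_c$. By induction, $T_k-\max\mathcal P_k\ge\min\{1-p_L,1-T_c\}$. As $m_k\to0$, we can fix $k$ with $m_k+\max\mathcal P_k\le T_k$. Rotation of $[0,m_k)$ by any element of $\mathcal P_k$ is then realized by bounded paths in $\Gamma_k$, and hence in $\Gamma$.

The set $\mathcal P_k$ generates the group $\Lambda=\sum_l\mathbb Zp_l$. Every $t$ is within bounded distance of $\bar t=\pi_k(t)\bmod m_k$, and $t-\bar t$ takes finitely many values in $\Lambda$. If $t'$ is the image of $t$ under a map in (9), then $\bar t'-\bar t$ also takes finitely many values in $\Lambda$. So a bounded number of these rotations and their inverses takes $\bar t$ to $\bar t'$, as required.

For $f\in L^2$ write $\tilde f(t)=f(t\bmod p_1)=\sum_{k\in\mathbb Z}c_ke_k(t)$. Lemma 4 applied to (9), together with Parseval's identity, gives

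$$n\|f-\tilde f\|^2+\sum_k|c_k|^2/w(k\alpha)\lesssim\mathcal I(f).$$

For a bin $I$ we have $|\int_Ie_k|\le\min\{1/D,1/|k|\}$. By (3) and the Cauchy–Schwarz inequality,

$$V(D)\lesssim\frac Dn+\sum_{k\in\mathbb Z}\min\{1,D^2/k^2\}\,w(k\alpha)\lesssim W(D).$$

The last step applies (8) to consecutive blocks of length $D$. The reverse inequality was proved in Part 1.

**Part 3.** If $\alpha$ is badly approximable, the points $k\alpha$, $0\le k<D$, are $cD^{-1/d}$-separated on the torus. The balls of half this radius around them are disjoint and have volume of order $1/D$. On the ball around $k\alpha$, $k\ge1$, we have $w\ge\frac49w(k\alpha)$. Hence $W(D)\lesssim1/n_0+D/N_L$.

If $\alpha$ is uniform on the torus, $\sum_{k=1}^{D-1}n_0w(k\alpha)$ has mean $O(n_0D/N_L)$. It depends on the sample sizes only through $n/n_0$. For $D=2^i$ and $n/n_0=2^j$, it exceeds $(1+i+j)^3$ times its mean with probability at most $(1+i+j)^{-3}$. These probabilities are summable over $(i,j)$. By the Borel–Cantelli lemma and rounding to powers of two, almost every $\alpha$ satisfies $W(D)\lesssim(1/n_0+D/N_L)\log^3(en)$ for all $D\le n$. □

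### A.5 Proof of Theorem 5

We have $\tau^{L+1}=2\tau-1$ and $\tau^2<p_1<\tau$. Also $p_{l+1}-p_1=\tau p_l$ and $p_1=\tau p_L$. Therefore

$$\mathcal P_k=\tau^k\mathcal P_0,\qquad m_k=\tau^kp_1,\qquad T_k=\tau^k,$$

and $\Gamma_k$ is a scaled copy of $\Gamma$. Since $m_0+\dots+m_{k-1}+2m_k=1-\tau^k(2\tau-1)$, we get $T_c=1$. Call the fibres of $\pi_k$ the *$k$-cells*.

**The graph is a forest.** The map $\pi_1$ contracts the disjoint edges $\{t,t+p_1\}$ with $t<p_1$. It sends the other $p_1$-edges bijectively onto the $\tau p_L$-edges of $\Gamma_1$. For $l\ge2$, a $p_l$-edge has lower endpoint below $\tau^l<p_1$, so these edges go bijectively onto the $\tau p_{l-1}$-edges.

By induction, each $k$-cell induces a tree, and the edges between distinct $k$-cells correspond bijectively to the edges of $\Gamma_k$. While an edge survives, the positive distance from its upper endpoint to $T_k$ stays the same. Since $T_k\to0$, every edge eventually lies inside a cell. A cycle would thus lie inside one cell, which is impossible.

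**Volume.** The interval $[0,1)$ splits into subintervals, each translated by $\pi_k$ onto $[0,\tau^kq)$ for some $q\in\{p_1,\dots,p_L,1\}$. This follows by induction. One rescaled step sends $[0,q)$ onto $[0,p_L)$ and $[0,(q-p_1)/\tau)$, and the latter is empty or again of this form.

There are between $\tau^{-k}$ and $\tau^{-k}/p_1$ subintervals. A $k$-cell has at most one point in each of them. It has exactly one in each if its image lies in $[0,m_k)$.

**Distance.** Encode paths by words in the free group on letters $\mathsf x_l$, where $\mathsf x_l$ means "add $p_l$". By the proof of Lemma 6, a $\tau^kp_l$-edge of $\Gamma_k$ is traced in $\Gamma$ by the word $\mathsf x_l^{(k)}$, where $\mathsf x_l^{(0)}=\mathsf x_l$ and

$$\mathsf x_l^{(k+1)}=\mathsf x_{l+1}^{(k)}(\mathsf x_1^{(k)})^{-1}\quad(l<L),\qquad\mathsf x_L^{(k+1)}=\mathsf x_1^{(k)}.$$

Put $\mathsf w_k=\mathsf x_1^{(k)}$. Iterating gives $\mathsf w_{k+L}\cdots\mathsf w_{k+1}=\mathsf w_k$. Comparing this identity at $k$ and $k+1$ gives

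$$\mathsf w_{k+L+1}=\mathsf w_{k+1}^2\mathsf w_k^{-1}.\tag{10}$$

The initial words are $\mathsf w_0=\mathsf x_1$, then $\mathsf w_j=\mathsf x_{j+1}\mathsf x_j^{-1}$ for $1\le j<L$, and $\mathsf w_L=\mathsf x_1^2\mathsf x_L^{-1}$.

For $k\ge1$, the reduced word $\mathsf w_k$ begins with $\mathsf x_{k+1}$ and ends with $\mathsf x_k^{-1}$, with indices modulo $L$. This holds initially and is preserved by (10). Indeed, the junctions in (10) are $\mathsf x_{k+1}^{-1}\mathsf x_{k+2}$ and $\mathsf x_{k+1}^{-1}\mathsf x_k$ (the latter is $\mathsf x_1^{-1}\mathsf x_1^{-1}$ for $k=0$), so nothing cancels.

The reduced lengths therefore satisfy $\ell_{k+L+1}=2\ell_{k+1}+\ell_k$, which gives $\ell_k\asymp\eta^k$. Reduced paths in a forest are geodesics, so the endpoints of an $m_k$-edge of $\Gamma_k$ are at distance exactly $\ell_k$ in $\Gamma$. Every $t$ is within distance $\sum_{j<k}\ell_j$ of $\pi_k(t)$. Hence $k$-cells have diameter $O(\eta^k)$.

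Let $k^*$ be the largest $k$ with $(\eta/\tau)^k\le n/n_0$, and put $N=n_0^{1-\gamma_L}n^{\gamma_L}$. Then $N\asymp n_0\tau^{-k^*}\asymp n\eta^{-k^*}$.

**Upper bound.** Deleting the edges between $k$-cells replaces $G$ by an operator $G'\succeq G$. For a function $\psi$ on a cell $\mathcal C$ and $t\in\mathcal C$,

$$|\psi(t)|\le\Big(\frac1{|\mathcal C|}\sum_v\psi(v)^2\Big)^{1/2}+\Big(\operatorname{diam}(\mathcal C)\sum_{\{v,v'\}}(\psi(v)-\psi(v'))^2\Big)^{1/2}.$$

By (3) and positive definiteness, all entries of $G'$ on $\mathcal C$ are $O(1/(n_0|\mathcal C|)+\eta^k/n)$.

If $\tau^kD\ge1$, a bin meets a bounded number of the subintervals, so it contains a bounded number of points of any cell. Moreover $\int_0^1|\mathcal C(t)|^{-1}dt=\tau^k$, where $\mathcal C(t)$ is the cell of $t$. Hence

$$V(D)\le\operatorname{tr}(P_DG')\lesssim D\Big(\frac{\tau^k}{n_0}+\frac{\eta^k}n\Big).$$

Taking the largest $k\le k^*$ with $\tau^kD\ge1$ gives $V(D)\lesssim1/n_0+D/N$.

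**Lower bound.** Put $k=k^*$. By (2) we may assume that $k$ is large. Each $x\in[\tau^{k+2},m_k)$ has degree one in $\Gamma_k$. Its cell $\mathcal C=\pi_k^{-1}(x)$ is therefore attached to the rest of $\Gamma$ by a single edge, at a vertex $o\in\mathcal C$.

Since $m_k+m_{k-1}<m_{k-2}$, the points $x$ and $x+m_{k-1}$ both lie in $\mathcal C$ and below $m_{k-2}$. They are at distance $\ell_{k-1}$, so one of them, say $y$, is at distance at least $\ell_{k-1}/2$ from $o$.

Take $j=k-j_0$ for a sufficiently large constant $j_0\ge2$. As $\pi_j(y)=y<m_j$, the $j$-cell of $y$ has at least $\tau^{-j}$ points. It is contained in $\mathcal C$ and has diameter at most $\ell_{k-1}/4$. So $\mathcal C$ has $\gtrsim\tau^{-k}$ points $t$ at distance $\gtrsim\eta^k$ from $o$. Integrating over $x$ shows that the set of all such $t$ has measure $\gtrsim1$.

For such a $t$, let $\psi$ increase linearly from 0 to 1 along the geodesic from $o$ to $t$. Extend it as a constant along each side branch in $\mathcal C$, and by zero outside $\mathcal C$. Then (3) gives

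$$G(t,t)\gtrsim(n_0\tau^{-k}+n\eta^{-k})^{-1}\asymp1/N.$$

By (2), $V(D)\gtrsim1/n_0+D/N$. □

### A.6 Proof of Theorem 6

Every output of Algorithm 1 has $K$-norm at most 3, so its loss is bounded. We may therefore assume that $n$ is large.

**A good candidate.** Round $p$ and $h$ up to grid points $p'$ and $h'$. Keep $\beta^{(0)}$, and replace $\delta^{(l)}$ by $\sqrt{c_l}\,\delta^{(l)}(c_l\cdot)$ with $c_l=p_l/p_l'\le1$. This maps $\Theta(p,h)$ into $\Theta(p',h')$. The reverse dilation, applied to periodic extensions, maps $\Theta(p',h'/C_1)$ into $\Theta(p,h')$ for a constant $C_1\ge1$.

Since $H^1\subset C^{1/2}$, either map moves the slopes by $O(n^{-3/2})$ in $L^2$. The Kullback–Leibler divergence between the data laws is then $O(n^{-2})$, so their total variation distance is $O(1/n)$. Halving the target sample increases $V$ by at most a factor 3.

By Theorems 1 and 2, some fixed candidate therefore has expected excess risk at most a constant times

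$$\Phi(p',h')\lesssim\Phi(p',h'/C_1)\lesssim\mathcal R(p',h'/C_1)\lesssim\Phi(p,h')+1/n\lesssim\mathcal R(p,h).$$

The third inequality uses the reverse dilation and Algorithm 1 tuned to $(p,h')$.

**Selection.** Condition on the $M\le2n^{3L+2}$ candidates, and let $\Delta_j$ be their errors. Let $\|\cdot\|_{\rm v}$ be the empirical prediction norm on the $n'=\lceil n_0/2\rceil$ validation points. For a fixed index $j$ and the selected index $\hat\jmath$,

$$\|\Delta_{\hat\jmath}\|_{\rm v}^2-\|\Delta_j\|_{\rm v}^2\le2Z\,\|\Delta_{\hat\jmath}-\Delta_j\|_{\rm v}/\sqrt{n'},$$

where $Z$ is the largest absolute value of at most $M$ standard normal variables. Thus $\|\Delta_{\hat\jmath}\|_{\rm v}\le\|\Delta_j\|_{\rm v}+2Z/\sqrt{n'}$, and $\mathrm EZ^2\lesssim\log M$.

By the chi-square lower tail bound, every candidate has excess risk at most twice its squared empirical error, except with probability $\min\{1,Me^{-n'/16}\}\lesssim\log M/n'$. The losses are bounded, so the result follows. □

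### A.7 Lemmas

**Lemma 1.** *For $D\ge1$, $\|\beta\|_*\lesssim\|\beta\|_D+D^{-r}\|\beta\|_K$.*

*Proof.* Let $f=J^a\beta$, so that $\|f\|_{H^r}\lesssim\|\beta\|_K$. The Poincaré, Sobolev interpolation and Young inequalities give

$$\|f-P_Df\|\le D^{-1}\|f'\|\le C\|f\|^{1-1/r}(D^{-r}\|f\|_{H^r})^{1/r}\le\tfrac12\|f\|+C'D^{-r}\|f\|_{H^r}.$$

Combine this with $\|f\|\le\|P_Df\|+\|f-P_Df\|$. □

**Lemma 2.** *There is an event $\Omega_l$, determined by the predictors of domain $l$, with $P(\Omega_l^c)\lesssim1/n_l$, on which*

$$\sum_i\langle X_i^{(l)},\beta\rangle^2+\|\beta\|_K^2\ge\tfrac12\big(n_l\mathrm E\langle X^{(l)},\beta\rangle^2+\|\beta\|_K^2\big)\quad\text{for all }\beta\in\mathcal H(K).$$

*Proof.* We use the following result of [Koltchinskii and Lounici, 2017]. Take $m$ i.i.d. centered Gaussian vectors in a separable Hilbert space, with covariance $\Sigma\preceq\mathbf I$ and sample covariance $\hat\Sigma$. For $z\ge1$, with probability at least $1-e^{-z}$,

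$$\|\hat\Sigma-\Sigma\|_{op}\le C\max\{y,\sqrt y\},\qquad y=(\operatorname{tr}\Sigma+z)/m.$$

Give $\mathcal H(K)$ the squared norm $n_l\mathrm E\langle X^{(l)},\beta\rangle^2+\|\beta\|_K^2$, and apply this to the representers of $\sqrt{n_l}\langle X_i^{(l)},\cdot\rangle$. By Lemma 1 and the min–max principle, the eigenvalues $s_j$ of $\mathrm E\langle X^{(l)},\cdot\rangle^2$ relative to $\|\cdot\|_K^2$ are $O(j^{-2r})$. So $\operatorname{tr}\Sigma=\sum_jn_ls_j/(1+n_ls_j)\lesssim n_l^{1/(2r)}$. Take $z=cn_l$ with $c$ small. Bounded values of $n_l$ are absorbed in the constant. □

**Lemma 3.** *Let $x\mapsto u(x)\in\mathcal V$ be bounded and linear on a separable Hilbert space, with $\sum_ln_l\|\beta^{(l)}(x)\|_*^2\lesssim\|x\|^2$. Put $|u|_h^2=\|\beta^{(0)}\|_K^2+h^{-2}\sum_l\|\delta^{(l)}\|_K^2$. For an orthonormal basis $(x_i)$, let $A=\sum_i|u(x_i)|_h^2$ and $B=\sum_i\|\beta^{(0)}(x_i)\|_*^2$. Then $\mathcal R(p,h)\gtrsim B\min\{1,1/A\}$.*

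*Proof.* This is the van Trees argument [Gill and Levit, 1995]. By truncation we may assume finite dimension. Since $A$ and $B$ are traces, we may choose the basis so that the $u(x_i)$ are orthogonal for $|\cdot|_h$. With $\theta=\min\{1,A^{-1/2}\}$, the parameter $\theta\sum_ic_iu(x_i)$ lies in $\Theta(p,h)$ whenever all $|c_i|\le1$.

Give $c$ the density $\prod_i\cos^2(\pi c_i/2)$ on this cube. The score $\xi$ in $c$ of the joint density of $c$ and the data satisfies $\mathrm E\xi\xi^\top\preceq(\pi^2+C)\mathbf I$. For any bounded estimator $\hat c$, integration by parts gives $\mathrm E(\hat c-c)\xi^\top=\mathbf I$. Hence $\mathrm E(\hat c-c)(\hat c-c)^\top\succeq(\pi^2+C)^{-1}\mathbf I$.

Projecting $\hat\beta$ in the norm $\|\cdot\|_*$ onto the convex set of target slopes in this family does not increase its error, and it defines such a $\hat c$. The squared error is then a nonnegative quadratic form in $\hat c-c$ with trace $\theta^2B$. □

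**Lemma 4.** *Let $\sigma:U\to[0,1)$ be measurable, with every $t\in U$ within graph distance $\ell$ of $\sigma(t)$. Then $\int_U|f\circ\sigma-f|^2\le C(\ell,L)\mathcal Q(f)$.*

*Proof.* Partition $U$ according to the sequence of steps $\pm p_l$ in a chosen path. There are at most $(2L+1)^\ell$ parts. On each part, $f\circ\sigma-f$ is a sum of at most $\ell$ translates of the functions $\pm\nabla_lf$. □

**Lemma 5.** *There is a linear map $\Pi_l$ into the $p_l$-periodic functions with $\|\Pi_lf\|_{H^r}\lesssim\|f\|_{H^r}$ and $\|f-\Pi_lf\|^2\lesssim\mathcal Q(f)$.*

*Proof.* Take a nonnegative function in $C_c^\infty(0,1)$ equal to 1 on $[\rho/2,1-\rho/2]$. Its $p_l$-periodization is at least 1. Dividing by the periodization gives $\chi$ with $\sum_j\chi(t+jp_l)=1$. Set $\Pi_lf(t)=\sum_j(\chi f)(t+jp_l)$. The first bound follows from the product rule. For the second, apply Lemma 4 to the terms of

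$$f(t)-\Pi_lf(t)=\sum_j\chi(t+jp_l)\big(f(t)-f(t+jp_l)\big).\qquad\square$$

**Lemma 6.** *Let $T_k=1-m_0-\dots-m_{k-1}$, and let $\Gamma_k$ be the graph on $[0,T_k)$ with steps $\mathcal P_k$. Suppose that $2m_j\le T_j$ for all $j<k$. Let $\pi_k$ be the composition of the maps $t\mapsto t-m_j1\{t\ge m_j\}$, applied in the order $j=0,\dots,k-1$. Then:*

1. *$\pi_k$ is a piecewise translation of $[0,1)$ onto $[0,T_k)$, and its fibres have at most $2^k$ points.*
2. *The points $t$ and $\pi_k(t)$ are within distance $2^k$ in $\Gamma$, and so are the endpoints of any edge of $\Gamma_k$.*
3. *$\pi_k$ maps each component of $\Gamma$ into one component of $\Gamma_k$.*

*Proof.* By induction it suffices to treat one step $\pi$, from length $T$ to length $T-m$ with $2m\le T$. The map $\pi$ fixes $[0,m)\subset[0,T-m)$ and translates $[m,T)$ onto $[0,T-m)$. This proves 1.

The points $t$ and $\pi(t)$ are equal or adjacent in the old graph. A new $m$-edge is an old edge, and a new edge $\{t,t+q-m\}$ is traced by the old path $t\to t+q\to t+q-m$. This proves 2.

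For an old edge $\{t,t+q\}$ we have $t\le t+q-m<T-m$. Both $\pi(t)$ and $\pi(t+q)=t+q-m$ are therefore equal or adjacent to $t$ in the new graph. This proves 3. □
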